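\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sep}{\operatorname{sep}}

\title{Multicast network error correction with limited feedback: time sharing can be optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error multicast over acyclic networks with unequal link capacities, against an omniscient adversary who corrupts any $z$ links. Without errors, or with equal capacities, a set of sinks can be served together at the smallest of their individual capacities. We show that low-capacity feedback links can destroy this property. If $z$ may be chosen with the network, the positive capacities of the different sets of sinks are characterized, up to closure, by the inequalities that come from time sharing. For each $z\ge2$ we give a network with $2^{z-1}$ sinks and link capacities $1$ and $\epsilon$ in which serving the sinks one at a time is optimal as $\epsilon\to0$. A strict gap also occurs for $z=1$. In the other direction, a new coding strategy shows that in every network with capacities $1$ and $\epsilon\to0$, multicast loses at most a factor $2^{O(z\log z)}$, whatever the size of the network and the number of sinks.
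\end{abstract}

\section{Introduction}
The founding theorem of network coding, due to Ahlswede, Cai, Li and Yeung~\cite{acly}, says that a source can multicast to a set of sinks at the smallest of the rates at which it can reach them individually. Yeung and Cai~\cite{yc1,yc2} extended it to an adversary who corrupts $z$ links of a network with unit link capacities. There the capacity is the minimum cut less $2z$, for one sink or for many.

Much less is known when the capacities are unequal. Kim, Ho, Effros and Avestimehr~\cite{kim} found that links running backward across a cut can raise the capacity, and that intermediate nodes may need nonlinear operations. Yang, Ho and Huang~\cite{yhh} gave an upper bound that depends on the capacity of these feedback links, with a matching strategy for a family of four-node networks. Cut-set bounds can be loose even for one sink~\cite{ktt}. When only some links can be attacked, deciding whether a rate is feasible for one sink is as hard as multiple-unicast network coding~\cite{hhlk}. One-shot capacities against such restricted adversaries are studied in~\cite{bkr,hkkr}.

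The upper bounds of~\cite{kim,yhh,ktt} examine one sink at a time, although the problem was posed for multicast. If the capacity to each sink were known exactly, how much would be known about the multicast capacity? Time sharing always gives a lower bound: $k$ sinks of capacity $1$ can be served together at rate $1/k$. We know of no earlier example in which the multicast capacity, with unrestricted block length, is below the smallest single-sink capacity.

In this paper we show that time sharing is in general all that can be guaranteed. The results are for deterministic zero-error codes on acyclic networks, and every link may be attacked.
\begin{itemize}
\item Assign a positive number to each nonempty set of sinks. These numbers are a limit of the capacities of networks, with $z$ chosen freely, if and only if they satisfy the time-sharing inequalities (Theorem~\ref{t:all}).
\item For each $z\ge2$ there is a network with $k=2^{z-1}$ sinks and capacities $1$ and $\epsilon$ in which the capacity of every set $S$ of sinks tends to $1/|S|$ as $\epsilon\to0$ (Theorem~\ref{t:tree}). With other capacities, the multicast theorem already fails for one error and two sinks (Theorem~\ref{t:one}).
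\item In every network with capacities $1$ and $\epsilon\to0$, the loss is at most a factor $3z\,(2z)!$ (Theorem~\ref{t:gap}). So for this class the exponent in Theorem~\ref{t:tree} is optimal up to a factor $O(\log z)$.
\end{itemize}
In particular, any upper bound that treats the sinks separately can be too large by a factor approaching the number of sinks. A loss greater than $2z+1$ requires feedback across a cut (Proposition~\ref{p:fb}).

Our constructions use three known devices. A node that knows the message checks what other nodes received, as in~\cite{kim,yhh}. Candidate messages are told apart at positions where they differ, as in~\cite{orl}. A link is split into many small links to make it unattractive to the adversary, as in~\cite{chk}.

\section{Preliminary}
A network is a finite directed acyclic multigraph $\cG=(\mathcal V,\cE)$. It has a source $s$ with no incoming links, and sinks $u_1,\dots,u_k$. Link $l$ has capacity $r(l)>0$. We write $[k]=\{1,\dots,k\}$ and assume $z\ge1$.

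A code of length $N$ has a message set $\cM$ and rate $N^{-1}\log_2|\cM|$. It sends a word of $\lfloor Nr(l)\rfloor$ bits on each link $l$. This word is an arbitrary function of the message if $l$ leaves $s$, and otherwise of the words received by the tail of $l$. A \emph{run} is specified by a message, an error set $Z$ of at most $z$ links, and the words that the links of $Z$ deliver in place of those sent.

\begin{definition}
A code is $z$-error-correcting for a nonempty set $S\subseteq[k]$ if, for every $i\in S$, two runs that give $u_i$ the same input have the same message. The capacity $C(S)$ is the supremum of the rates of such codes.
\end{definition}

Codes can be run side by side, and their lengths then add. Hence every rate below $C(S)$ is attained at all large lengths.

A cut divides the nodes into a source side and a sink side. Its \emph{forward} links leave the source side, and its \emph{feedback} links enter it. We use the following theorem of~\cite{yc1,yc2}. If all links have capacity $r$ and each sink in $S$ has $\nu$ link-disjoint paths from $s$, then
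\begin{equation}\label{e:yc}
C(S)\ge(\nu-2z)r.
\end{equation}

Our networks depend on a small parameter $\epsilon>0$ and contain two kinds of parallel links.
\begin{itemize}
\item A \emph{protected connection} of capacity $r$ consists of $2z+1$ parallel links of capacity $r$. By repetition, it carries $\lfloor Nr\rfloor$ bits reliably.
\item A \emph{bundle} of rate $b$ consists of $t+2z$ parallel links of capacity $b/t$, with $t$ so large that their total capacity is at most $b+\epsilon$. With a Reed--Solomon code, it carries $Nb-O(1)$ bits reliably for large $N$.
\end{itemize}
The upper bounds make no assumption about how a code uses these links.

For binary words $y_1,\dots,y_n$ of equal length, let $\sep(y_1,\dots,y_n)$ contain, for each unequal pair, the first position at which the pair differs. Two of the words are equal if they agree on this set. For fixed $n$ and words of length $O(N)$, the set takes $O(\log N)$ bits to describe.

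\section{New upper bound}\label{s:ub}
The bounds of~\cite{kim,yhh} look for two messages that one sink confuses. We consider instead a tuple of unrelated messages, and a single word on a bottleneck that is computed from all of them. Each message of the tuple is the true one in some run, and the adversary forges the others. If in each of these runs some sink depends on the bottleneck, then the bottleneck has to carry the whole tuple. We apply this argument to three families of networks.

\subsection{Networks with weighted demands}
Fix $b>0$, a finite nonempty set of \emph{classes}, and a positive integer $n_{i\tau}$ for each $i\in[k]$ and each class $\tau$. Put
\[
n=\sum_{i,\tau}n_{i\tau},\qquad n_\tau(S)=\sum_{i\in S}n_{i\tau},\qquad z=2n-1.
\]
The network $\cG_1$ contains $n$ node-disjoint links $g=(X_g,Y_g)$ of capacity $b$, called \emph{feeders}. Each feeder has an owner and a class, and $n_{i\tau}$ of them have owner $i$ and class $\tau$. There are also nodes $A_i$, $V_\tau$, $W_\tau$ and $B$. The other links are:
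\begin{itemize}
\item $2n$ parallel links of capacity $b$ from $s$ to each $A_i$;
\item one link of capacity $\epsilon$ from $A_i$ to $X_g$, whenever $i$ does \emph{not} own $g$;
\item a bundle of rate $b$ from $V_\tau$ to $W_\tau$, for each $\tau$;
\item protected connections of capacity $2nb$ from $s$ to $B$ and to each $X_g$, from each $Y_g$ to $B$ and to the node $V_\tau$ of its class, and into each $u_i$ from $A_i$ and from every $W_\tau$;
\item a protected connection of capacity $\epsilon$ from $B$ to each $u_i$.
\end{itemize}
The links $(A_i,X_g)$ are feedback links for the cut whose source side consists of $s$, $B$ and the nodes $X_g$. To confuse $u_i$, the adversary will have to block what they carry, at the cost of one error for every feeder that $i$ does not own.

\begin{lemma}\label{l:u1}
In $\cG_1$, every nonempty $S$ satisfies
\[
C(S)\le\min_\tau\frac{b}{n_\tau(S)}+(2z+2)\epsilon.
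\]
\end{lemma}
\begin{IEEEproof}
Take a $z$-error-correcting code for $S$, of rate $R$. Let $f_g(m)$ be the word on feeder $g$ in the error-free run with message $m$. Let $x=(x_h)$ be a tuple of messages indexed by the feeders, and suppose that each feeder $h$ delivers $f_h(x_h)$. Write $\Phi_\sigma(x)$ for the resulting content of the bundle of class $\sigma$. It depends only on the coordinates of that class. For a feeder $g$ with owner $i$, write $\psi_g(x)$ for what $B$ then sends to $u_i$ if the source message is $x_g$.

Fix a class $\tau$, and let $I$ be the set of feeders of class $\tau$ with owner in $S$. Fix the coordinates of $x$ outside $I$. We claim that
\begin{equation}\label{e:inj}
x\mapsto\bigl(\Phi_\tau(x),(\psi_g(x))_{g\in I}\bigr)
\end{equation}
is injective. Let $x$ and $x'$ have the same image, and let $g\in I$ have owner $i$. Consider two runs.

In the first, the message is $x_g$. The adversary makes each feeder $h\ne g$ deliver $f_h(x_h)$. It makes the first $n$ links into $A_i$ deliver their error-free words for message $x'_g$.

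In the second, the message is $x'_g$. The adversary makes each feeder $h\ne g$ deliver $f_h(x'_h)$. It makes the last $n$ links into $A_i$ deliver their error-free words for message $x_g$.

Each run uses $(n-1)+n=z$ links, and $A_i$ has the same input in both. Since $i$ owns $g$, no attacked link is upstream of $X_g$. So $g$ delivers $f_g(x_g)$ in the first run and $f_g(x'_g)$ in the second. The bundles therefore carry $\Phi_\sigma(x)$ and $\Phi_\sigma(x')$, which are equal for every $\sigma$. Node $B$ sends $\psi_g(x)=\psi_g(x')$ to $u_i$. Thus $u_i$ has the same input in both runs, and $x_g=x'_g$.

Counting the values in (\ref{e:inj}) gives
\[
|I|R\le b+\epsilon+|I|(2z+1)\epsilon,
\]
and $|I|=n_\tau(S)\ge1$.
\end{IEEEproof}

\subsection{Tree networks}
In $\cG_1$ the adversary spends one error on each forged message. In a tree, one error forges the messages of a whole subtree.

Let $z\ge2$, $d=z-1$ and $k=2^d$. The network $\cG_2$ contains a complete binary tree with $k$ leaves, whose links have capacity $1$ and point toward the root. A link $\rho$ of capacity $1$ leads from the root to a node $A$. Let $v_{i,0},\dots,v_{i,d}$ be the nodes on the path from leaf $i$ to the root, and let $P_i$ be this path followed by $\rho$. For $1\le j\le d$, let $g_{i,j}$ be the tree link into $v_{i,j}$ that is not on $P_i$.

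For each $i$ there are nodes $A_i,B_i,D_i,E_i,F_i$ and the following links:
\begin{itemize}
\item a link $e_i$ from $s$ to $A_i$, and parallel links $\mu_{i,1},\dots,\mu_{i,d}$ from $D_i$ to $E_i$, all of capacity $1$;
\item links of capacity $\epsilon$ from $B_i$ to the tail of $g_{i,j}$ and from $v_{i,j}$ to $D_i$, for $1\le j\le d$;
\item protected connections of capacity $1$ from $s$ to $v_{i,0}$, $B_i$, $D_i$ and $F_i$, from $A_i$ to $B_i$ and $u_i$, and from $A$ to $F_i$ and $u_i$;
\item $d$ protected connections of capacity $1$ from $E_i$ to $u_i$;
\item protected connections of capacity $\epsilon$ from $E_i$ to $F_i$ and from $F_i$ to $u_i$.
\end{itemize}
The network is acyclic and has $O(kz^2)$ links. Sink $u_i$ receives only from $A$, $A_i$, $E_i$ and $F_i$.

\begin{lemma}\label{l:u2}
In $\cG_2$, every nonempty $S$ satisfies
\[
C(S)\le 1/|S|+(kd+4z+2)\epsilon.
\]
\end{lemma}
\begin{IEEEproof}
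Take a $z$-error-correcting code for $S$. There are $kd$ links from the nodes $B_i$ into the tree. Choose $\cM'\subseteq\cM$ with $|\cM'|\ge2^{-Nkd\epsilon}|\cM|$ on which their error-free contents have a common value $\beta$.

For $x\in(\cM')^k$, define a \emph{virtual computation} as follows. Nodes $v_{i,0}$, $D_i$ and $F_i$ receive from $s$ the words for message $x_i$. The links from the nodes $B_i$ into the tree deliver $\beta$. The tree nodes and the nodes $A,D_i,E_i,F_i$ apply their encoders. Let $\Phi(x)$ be the resulting word on $\rho$. Let $\eta_i(x)$ be what $E_i$ sends to $F_i$, and let $\psi_i(x)$ be what $F_i$ sends to $u_i$.

Fix the coordinates outside $S$. Suppose that $x$ and $x'$ give the same $\Phi$, and the same $\eta_i$ and $\psi_i$ for all $i\in S$. For $i\in S$, consider two runs.

In the first, the message is $x_i$. The adversary makes $e_i$ deliver its error-free word for $x'_i$. It makes $g_{i,1},\dots,g_{i,d}$ deliver their words in the virtual computation for $x$. Node $B_i$ has no link to a node of $P_i$. Each other $B_{i'}$ is unaffected by the errors, so it sends its part of $\beta$. By induction on $j$, node $v_{i,j}$ has the same input as in the virtual computation for $x$. The same then holds for $A$, $D_i$, $E_i$ and $F_i$.

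In the second, the message is $x'_i$. The adversary makes $\rho$ and $\mu_{i,1},\dots,\mu_{i,d}$ deliver what they deliver in the first run. Then $A$, $A_i$ and $E_i$ have the same inputs as in the first run. The input of $F_i$ is the one determined by $x'_i$, $\Phi(x)=\Phi(x')$ and $\eta_i(x)=\eta_i(x')$. So $F_i$ sends $\psi_i(x')=\psi_i(x)$.

Each run uses $d+1=z$ links, and they give $u_i$ the same input. Hence $x_i=x'_i$ for all $i\in S$. Counting the values of $\Phi$ and $(\eta_i,\psi_i)_{i\in S}$ gives
\[
|S|\log_2|\cM'|\le N+2|S|(2z+1)N\epsilon,
\]
and the bound follows.
\end{IEEEproof}

\subsection{A network with one error}
Let $z=1$ and $k=2$. The network $\cG_3$ has the following links:
\begin{itemize}
\item links $e_1=(s,A_1)$ and $e_2=(s,A_2)$ of capacity $1$;
\item a bundle of rate $1$ from $V$ to $W$, and a bundle of rate $1/2$ from $s$ to $u_1$;
\item protected connections of capacity $1$ from each $A_i$ to $V$ and $B$, from $s$ to $B$, from $A_2$ to $u_2$, and from $W$ to both sinks;
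\item protected connections of capacity $\epsilon$ from $B$ to both sinks.
\end{itemize}

\begin{lemma}\label{l:u3}
In $\cG_3$, $C(\{1,2\})\le3/4+4\epsilon$.
\end{lemma}
\begin{IEEEproof}
For messages $x_1,x_2$, let $e_i$ deliver its error-free word for $x_i$, and let $\Phi$ be the resulting content of the bundle from $V$. This occurs with message $x_2$ and an error on $e_1$. Since $u_1$ decodes, $x_2$ is determined by $\Phi$ and by what $s$ and $B$ send to $u_1$ in that run. It also occurs with message $x_1$ and an error on $e_2$. Since $u_2$ decodes, $x_1$ is determined by $\Phi$, by $x_2$, and by what $B$ sends to $u_2$ in that run. So the rate satisfies $2R\le(1+\epsilon)+(1/2+\epsilon)+6\epsilon$.
\end{IEEEproof}

\section{Achievable strategy}
We first record what time sharing gives, and then treat the three networks. In the codes for these networks, the message $m$ has $\lfloor NR\rfloor$ bits and $N$ is large. Every transmission consists of fields of fixed length, and a malformed field is read as a default value. Protected connections and bundles are used as reliable links.

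\subsection{Time sharing}
Nonnegative weights $\lambda_T$ on the nonempty sets $T\subseteq[k]$ \emph{cover} $S$ if $\sum_{T\ni i}\lambda_T\ge1$ for every $i\in S$.

\begin{lemma}\label{l:ts}
In any network, let $(\lambda_T)$ cover $S$, with $C(T)>0$ whenever $\lambda_T>0$. Then
\[
C(S)\ge\Bigl(\sum_{T:\lambda_T>0}\lambda_T/C(T)\Bigr)^{-1}.
\]
\end{lemma}
\begin{IEEEproof}
Fix an integer $K$ and rates $0<R_T<C(T)$. For large $a$, view the message as $K$ symbols of $GF(2^a)$, and apply a Reed--Solomon code of length $\sum_T\lceil\lambda_TK\rceil$. Send a separate group of $\lceil\lambda_TK\rceil$ symbols to each $T$, with a code of length $\lceil a\lceil\lambda_TK\rceil/R_T\rceil$. Each sink in $S$ obtains at least $K$ correct symbols and decodes. Let $a\to\infty$, then $K\to\infty$, and then $R_T\to C(T)$.
\end{IEEEproof}

\subsection{Networks with weighted demands}
\begin{lemma}\label{l:a1}
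In $\cG_1$, $C(S)\ge\min_\tau b/n_\tau(S)$.
\end{lemma}
\begin{IEEEproof}
Let $R<\min_\tau b/n_\tau(S)$. In particular $R<b$.

\emph{Encoding.} The source sends $m$ on every outgoing link. Node $A_i$ forwards its $2n$ received words to $u_i$. Node $X_g$ sends $m$ on $g$, and $Y_g$ forwards what it receives. Node $V_\tau$ forwards to the sinks, through $W_\tau$, the message words delivered by the feeders of class $\tau$ with owner in $S$. These fit in the bundle because $Rn_\tau(S)<b$.

\emph{Error signaling.} Node $A_i$ applies $\sep$ to its $2n$ words. It sends the resulting set $\Pi_i$ to $X_g$ for each $g$ that $i$ does not own. Node $X_g$ appends the sets it receives to its transmission on $g$. Let $\Pi$ be the union of the sets delivered by the feeders. Node $B$ tells every sink which feeders delivered $m$ correctly. It also sends $\Pi$ and the bits of $m$ on $\Pi$. All these signals have $O(\log N)$ bits.

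\emph{Decoding.} Let $i\in S$. Sink $u_i$ can compute $\Pi_i$, and uses the first case that applies.

Case 1: a feeder owned by $i$ delivered $m$. The sink has this word and outputs it.

Case 2: $\Pi_i\subseteq\Pi$. At least one of the $2n=z+1$ words received by $A_i$ equals $m$. Every word among them that agrees with $m$ on $\Pi_i$ therefore equals $m$. The sink outputs such a word.

Case 3: neither holds. Then every feeder owned by $i$ is in error. For every other feeder $g$, the set $\Pi_i$ did not arrive, so $g$ or $(A_i,X_g)$ is in error. This accounts for $n$ errors. At most $n-1$ of the $2n$ words received by $A_i$ are wrong, and the sink takes their majority.
\end{IEEEproof}

\subsection{Tree networks}
\begin{lemma}\label{l:a2}
In $\cG_2$, $C(\{i\})\ge1$ for every $i$.
\end{lemma}
\begin{IEEEproof}
Let $R<1$. For $1\le j\le d$, let $Q_j$ be the path that goes from $B_i$ to the tail of $g_{i,j}$, along $g_{i,j}$ to $v_{i,j}$, then to $D_i$, and along $\mu_{i,j}$ to $E_i$. The $z+1$ paths $P_i,e_i,Q_1,\dots,Q_d$ are link-disjoint, so one of them is error free.

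\emph{Encoding.} Nodes $v_{i,0}$, $B_i$, $D_i$ and $F_i$ learn $m$ from $s$. The message is sent along $P_i$, on $e_i$, and on every $\mu_{i,j}$. Let $y_A$, $y_0$ and $y_j$ be the words delivered by $\rho$, $e_i$ and $\mu_{i,j}$. They are all forwarded to $u_i$. In addition, $y_0$ is forwarded to $B_i$ and $y_A$ to $F_i$.

\emph{Error signaling.} Node $B_i$ chooses a position where $y_0$ differs from $m$, or position $1$ if there is none. It sends this position along every $Q_j$. Node $E_i$ sends to $F_i$ the $d$ positions it receives, together with $\sep(y_1,\dots,y_d)$. Node $F_i$ adds a position where $y_A$ differs from $m$, if there is one. It reports all these positions to $u_i$, with the bits of $m$ there.

\emph{Decoding.} The sink outputs the first word in the list $y_A,y_0,y_1,\dots,y_d$ that agrees with all the reported bits.

If $y_A=m$, the output is correct. Otherwise $y_A$ is rejected and $P_i$ contains an error. If then $y_0=m$, the output is again correct. Otherwise $e_i$ is also in error, so some $Q_j$ is error free. The position chosen by $B_i$ is then reported, and $y_0$ is rejected. Moreover $y_j=m$, so every wrong word among $y_1,\dots,y_d$ is rejected at a position of $\sep(y_1,\dots,y_d)$.
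\end{IEEEproof}

\subsection{A network with one error}
\begin{lemma}\label{l:a3}
In $\cG_3$, $C(\{1\})\ge1$ and $C(\{2\})\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $R<1$. The source sends the same word on $e_1$ and $e_2$. Node $B$ sees both delivered words, and names one that is correct.

To serve $u_1$, the word is the first half of $m$. Node $V$ forwards both copies, and the second half goes through the bundle from $s$. To serve $u_2$, the word is $m$. Node $V$ forwards the copy from $e_1$, and $A_2$ forwards the other.
\end{IEEEproof}

\section{Capacity results}
We now combine the bounds. The first theorem describes all the relations between the capacities of different sets of sinks.

\begin{theorem}\label{t:all}
Let $c$ be a positive function on the nonempty subsets of $[k]$. The following are equivalent.
\begin{enumerate}
\item[(a)] Whenever $(\lambda_T)$ covers $S$,
\begin{equation}\label{e:ts}
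\frac1{c(S)}\le\sum_T\frac{\lambda_T}{c(T)}.
\end{equation}
\item[(b)] For every $\delta>0$ there are an integer $z$ and a network with $k$ sinks such that $|C(S)-c(S)|\le\delta$ for all nonempty $S$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{l:ts}, with $\delta\to0$, shows that (b) implies (a).

Assume (a). We use the standard dual description of fractionally subadditive functions~\cite{feige}. For a nonempty set $\tau\subseteq[k]$, minimize the right side of (\ref{e:ts}) over the covers of $\tau$. The minimum is $1/c(\tau)$, attained by putting weight $1$ on $\tau$. By linear programming duality, there are $w_{i\tau}\ge0$, zero for $i\notin\tau$, such that $\sum_{i\in S}w_{i\tau}\le1/c(S)$ for all $S$, with equality for $S=\tau$. Hence
\[
1/c(S)=\max_\tau\sum_{i\in S}w_{i\tau}.
\]
Build $\cG_1$ with these sets $\tau$ as classes and $n_{i\tau}=\lfloor bw_{i\tau}\rfloor+1$. For large $b$, the number $\min_\tau b/n_\tau(S)$ is within $\delta/2$ of $c(S)$ for every $S$. This choice fixes $z$. Take $\epsilon\le\delta/(4z+4)$ and apply Lemmas~\ref{l:u1} and~\ref{l:a1}.
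\end{IEEEproof}

For example, $c(S)=\min\{1,t/|S|\}$ satisfies (\ref{e:ts}) for $1\le t\le k$. So any $t$ sinks may have joint capacity close to $1$, while all $k$ have capacity close to $t/k$. For $t=1$, a logarithmic number of errors is enough.

\begin{theorem}\label{t:tree}
Let $z\ge2$, $k=2^{z-1}$ and $\epsilon>0$. The network $\cG_2$ has $k$ sinks and $O(kz^2)$ links, each of capacity $1$ or $\epsilon$. For every nonempty $S$,
\[
\frac1{|S|}\le C(S)\le\frac1{|S|}+(kz+4z+2)\epsilon.
\]
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Lemma~\ref{l:u2}. The lower bound follows from Lemmas~\ref{l:a2} and~\ref{l:ts}, with weight $1$ on each singleton in $S$.
\end{IEEEproof}

As $\epsilon\to0$, the ratio $\min_iC(\{i\})/C([k])$ tends to $k$, the largest value that Lemma~\ref{l:ts} allows. This is also $\Omega(|\cE|/\log^2|\cE|)$.

\begin{theorem}\label{t:one}
For $z=1$ and every $\epsilon>0$, there is a network with two sinks in which each sink has capacity at least $1$ and the multicast capacity is at most $3/4+4\epsilon$.
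\end{theorem}
\begin{IEEEproof}
Apply Lemmas~\ref{l:u3} and~\ref{l:a3}.
\end{IEEEproof}

Feedback is necessary for the exponential loss in Theorem~\ref{t:tree}. This follows by truncating the capacities, as is done for multiroute flows~\cite{kish}. For each cut between $s$ and a sink of $S$, delete its $2z$ largest forward links (all of them if there are fewer) and add the remaining forward capacities. Let $SB$ be the smallest value obtained.

\begin{proposition}\label{p:fb}
In every network, $C(S)\ge SB/(2z+1)$. If some cut attaining $SB$ has no feedback link, then $\min_{i\in S}C(\{i\})\le(2z+1)C(S)$.
\end{proposition}
\begin{IEEEproof}
For the first claim we may assume $SB>0$. Put $\lambda=SB/(2z+1)$, and lower to $\lambda$ every capacity above it. A cut with more than $2z$ lowered forward links has capacity at least $(2z+1)\lambda=SB$. In any other cut, the unchanged forward links have total capacity at least $SB$.

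Split each link $l$ into $\lfloor t\min\{r(l),\lambda\}\rfloor$ links of capacity $1/t$. Every cut now has at least $t\,SB-|\cE|$ forward links, and at most $z\lfloor t\lambda\rfloor$ links are corrupted. By (\ref{e:yc}), $C(S)\ge\lambda-|\cE|/t$. Let $t\to\infty$.

For a cut without feedback links, the generalized Singleton bound~\cite[Lemmas 3 and 4]{kim} says that the capacity of its sink is at most the value computed above. This gives the second claim.
\end{IEEEproof}

\section{Strategy for networks with data and control links}
We now bound the loss for every network of the kind used in Theorem~\ref{t:tree}. Fix a graph, and divide its links into \emph{data links}, with fixed capacities of at least $1$, and \emph{control links}, with capacity $\epsilon$. Write $C_\epsilon(S)$ for the capacity. It is monotone in $\epsilon$, so $C_0(S)=\lim_{\epsilon\downarrow0}C_\epsilon(S)$ exists. Define
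\[
L(0)=1,\qquad L(q)=1+qL(q-1),
\]
so that $L(q)=\sum_{j=0}^q q!/j!<3\,q!$.

\begin{theorem}\label{t:gap}
In every network with data and control links:
\begin{enumerate}
\item[(a)] if $C_0(\{i\})>0$ for all $i\in S$, then $C_0(S)\ge1/L(2z)$;
\item[(b)] if all data links have capacity $1$, then
\[
\min_{i\in S}C_0(\{i\})\le zL(2z)\,C_0(S).
\]
\end{enumerate}
\end{theorem}

The strategy starts from a code of positive but possibly tiny rate. We rewrite it so that data links carry copies of the message. We then run one instance for every guess at the error set, and transmit equal copies only once. Forged copies could still multiply from link to link. We prevent this by discarding the guesses that cannot explain them.

\subsection{Preliminary for the strategy}
Assume the hypothesis of (a). By Lemma~\ref{l:ts}, there is $\gamma>0$ such that $C_{\epsilon'}(S)\ge\gamma$ for all $\epsilon'>0$. Fix $\delta>0$ and take $\epsilon'=\gamma\delta/2$. For all large $K$, there is a $z$-error-correcting code $\Gamma$ for $S$ with message set $\{0,1\}^K$ and length at most $2K/\gamma$. Its words on control links have at most $\delta K$ bits.

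For each link we define a set of \emph{descriptions}, in topological order. Each description has a \emph{value}, which is a word in the alphabet of $\Gamma$ on that link.
\begin{itemize}
\item On a control link, a description is a word, and is its own value.
\item On a data link leaving $s$, a description is a message. Its value is the word that $\Gamma$ sends for this message.
\item On a data link leaving $v\ne s$, a description consists of one description for each link into $v$. Its value is obtained by applying the encoder of $\Gamma$ to their values.
\end{itemize}
Thus a description is an array of fixed shape, with \emph{message entries} of $K$ bits and \emph{control entries} of at most $\delta K$ bits. The number of entries depends only on the graph. There is one message entry for each path of data links from $s$, as in Dolev's flooding protocol~\cite{dolev}. In the \emph{default} description, all entries are zero.

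Let $\Gamma^*$ be the following protocol, in which links carry descriptions. On data links, $s$ sends the message and every other node sends the tuple of descriptions it received. On control links, each node applies the encoder of $\Gamma$ to the message or to the values it received. Taking values turns a run of $\Gamma^*$ into a run of $\Gamma$ with the same message and error set. So the sinks of $S$ decode under $\Gamma^*$. Every message entry sent by a node other than $s$ is a copy of one that it received.

Number the links so that $l'<l$ whenever $l'$ enters the tail of $l$. A \emph{label} is a set of at most $2z$ links. A \emph{record} is a set of pairs $(Y,x)$, where $Y$ is a label and $x$ is a nonzero word in $\{0,1\}^K$. The next definition is by recursion on $l$.

\begin{definition}\label{d:adm}
A label $Y$ explains a record $H$ at link $l$ if
\begin{equation}\label{e:exp}
H\subseteq H_*\cup\bigcup_{h\in Y,\ h<l}H_h,
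\end{equation}
where $H_*$ is a record whose pairs all have the same word, and each $H_h$ is a record admissible at $h$. A record $H$ is admissible at $l$ if every label that occurs in $H$ explains $H$ at $l$.
\end{definition}

The empty record is admissible at every link. A subset of a record admissible at $l$ is also admissible at $l$. The following bound is similar in spirit to Marx's anti-isolation lemma for directed cuts (see~\cite{pw}).

\begin{lemma}\label{l:list}
Let $H$ be admissible at $l$. If every label in $H$ contains at most $q$ links below $l$, then $H$ contains at most $L(q)$ distinct words.
\end{lemma}
\begin{IEEEproof}
We use induction on $q$, for all $l$ at once, and assume that $H$ is nonempty. If some label in $H$ has no link below $l$, then $H$ has only one word by (\ref{e:exp}). This covers $q=0$.

Otherwise, for a label $Y$ in $H$, let $t(Y)$ be its largest link below $l$. Choose $Y$ in $H$ with $t(Y)$ smallest, and take records as in (\ref{e:exp}). Let $h\in Y$ and $h<l$. Every label $Y'$ in $H$ satisfies
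\[
h\le t(Y)\le t(Y')<l,
\]
so it has at most $q-1$ links below $h$. The record $H\cap H_h$ is admissible at $h$, and by induction it has at most $L(q-1)$ words. There are at most $q$ such links $h$, and $H_*$ adds at most one word.
\end{IEEEproof}

\subsection{Encoding}
A \emph{packet} on link $l$ consists of a set of labels, with a description on $l$ for each of them. Its record consists of the pairs $(Y,x)$ such that $x$ is a nonzero message entry in the description with label $Y$. Each node acts as follows.
\begin{enumerate}
\item For each incoming link $h$, it accepts what it receives if this is a packet whose record is admissible at $h$. Otherwise it accepts the packet with no labels.
\item It supplies the default description for every missing label.
\item It applies $\Gamma^*$ separately for each label. For each outgoing link $l$, this gives a packet that contains all labels. Call its record $H_l^+$.
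\item It sends on $l$ the descriptions whose labels explain $H_l^+$ at $l$.
\end{enumerate}
The source performs only the last two steps.

The record sent on $l$ is a subset of $H_l^+$, and each of its labels explains $H_l^+$. So it is admissible at $l$. By Lemma~\ref{l:list}, it has at most $L(2z)$ words. To transmit the packet, the node lists these words once and replaces each message entry by an index, with one index reserved for zero. The packet then takes at most
\[
L(2z)K+\kappa\delta K+\kappa
\]
bits, where $\kappa$ depends only on the graph and on $z$. A packet on a control link has no message entries, and takes at most $\kappa\delta K+\kappa$ bits.

\subsection{Decoding}
A sink performs steps 1 and 2. For each label $Y$, it applies the decoder of $\Gamma$ to the values of the descriptions with label $Y$, and obtains a message $m_Y$.

\begin{lemma}\label{l:keep}
In a run with message $m$ and error set $Z$, every sink of $S$ has $m_Y=m$ for every label $Y\supseteq Z$.
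\end{lemma}
\begin{IEEEproof}
For $h\in Z$, let $H_h$ be the record of the packet accepted from $h$. It is admissible at $h$. Let $H_*$ contain all pairs with word $m$, or be empty if $m=0$. We claim that, for every $l$,
\begin{equation}\label{e:ind}
H_l^+\subseteq H_*\cup\bigcup_{h\in Z,\ h<l}H_h.
\end{equation}
This is clear if $l$ leaves $s$. Otherwise, recall that $\Gamma^*$ only copies message entries and that defaults contribute no pairs. So every pair of $H_l^+$ lies in the record accepted from some incoming link $h<l$. This record is $H_h$ if $h\in Z$, and is a subset of $H_h^+$ if $h\notin Z$. Induction on $l$ proves (\ref{e:ind}).

Let $Y\supseteq Z$. Taking $H_h$ empty for $h\in Y\setminus Z$, we see from (\ref{e:ind}) that $Y$ explains $H_l^+$ at every $l$. Its description is therefore sent on every link, and is accepted unchanged on every link outside $Z$. On each link of $Z$, the head uses some description, possibly the default. Hence the descriptions with label $Y$ form a run of $\Gamma^*$ with message $m$ and error set $Z$, and $m_Y=m$.
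\end{IEEEproof}

The sink looks for a set $Z'$ of at most $z$ links such that $m_Y$ is the same for all labels $Y\supseteq Z'$, and outputs this common message. By Lemma~\ref{l:keep}, the true error set $Z$ qualifies. If $Z'$ qualifies, then $Z\cup Z'$ is a label, so the output is $m_{Z\cup Z'}=m$.

\begin{IEEEproof}[Proof of Theorem~\ref{t:gap}]
(a) Given $\epsilon>0$, take $\delta$ with $2\kappa\delta\le\epsilon$. For large $K$, all packets fit in a code of length $\lceil(L(2z)+2\kappa\delta)K\rceil$. Letting $K\to\infty$ and then $\delta\to0$ gives $C_\epsilon(S)\ge1/L(2z)$.

(b) Among the cuts between $s$ and a sink of $S$, take one with the fewest forward data links. Let it have $\nu$ of them, and let $u_i$ be its sink. The adversary can make $\min\{z,\nu\}$ of these links deliver zero. The input of $u_i$ is then a function of the words on the other forward links. So $C_0(\{i\})\le\max\{\nu-z,0\}$.

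If $\nu\le2z$, this is at most $z$. The claim then follows from (a), or is trivial because some sink has $C_0=0$. If $\nu>2z$, Menger's theorem and (\ref{e:yc}), applied to the data links, give
\[
C_0(S)\ge\nu-2z\ge(\nu-z)/(z+1).
\]
This suffices because $z+1\le zL(2z)$.
\end{IEEEproof}

\section{Summary}
With unequal link capacities and $z$ unrestricted, time sharing accounts for every relation, up to closure, between the positive capacities of different sets of sinks. For networks with capacities $1$ and $\epsilon\to0$, and for $z\ge2$, the worst ratio of the smallest single-sink capacity to the multicast capacity lies between $2^{z-1}$ and $3z\,(2z)!$. We have not closed this gap. We also do not know whether the ratio is bounded for fixed $z$ when the link capacities are arbitrary.

\end{document}
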